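# Toeplitz plus Hankel kernels and the limits of spatial frequency formulas in optimal control of finite-extent evolution systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-horizon linear quadratic regulator (LQR), with distributed control and unit weights, for scalar constant-coefficient evolution partial differential equations (PDEs) on a finite interval. For the reaction-diffusion equation with Dirichlet conditions, the optimal feedback is known to be a contour integral over one complex spatial frequency, and its kernel is Toeplitz plus Hankel. We ask which other systems have these properties. We allow any order, any symbol with nonnegative real part, and any two-point boundary conditions that generate a semigroup. In this class, we list all systems with a Toeplitz plus Hankel kernel. We also show that a contour integral built from the symmetries of the PDE can represent the feedback only if the spatial operator is normal. For two families, we exclude every single integral in which the frequencies of state and control are algebraically related. These are dispersive equations with nonconservative boundary conditions, and the advection-diffusion equation with nonzero velocity and Dirichlet conditions. In the latter case, the obstruction is an explicit $x^7\log x$ singularity of the optimal control, which appears even for smooth states supported away from the boundary.

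## I. Introduction

An explicit formula for an optimal feedback shows how the control at one point uses the state at other points. On the whole line, the Fourier transform provides such a formula, and the feedback is a convolution [1]. On an interval, certain symmetric systems can be embedded into spatially invariant ones by the method of images [2], [3]. The kernel found in [3] is *Toeplitz plus Hankel*: it has the form $K_1(x-\xi)+K_2(x+\xi)$.

The unified transform solves uncontrolled equations far beyond the reach of the method of images [4], [5]. Li, Fokas and Savla [6] brought it to the LQR problem. They write the optimal control as a contour integral and, for the Dirichlet reaction-diffusion equation, recover the Toeplitz plus Hankel kernel. The requirements of their general procedure concern only the symbol of the PDE. They observe that the Airy and advection-diffusion symbols violate these requirements, and they propose finding suitable contours for such equations as future work.

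These works give sufficient conditions. We ask the converse question: *which equations and boundary conditions admit a feedback of these forms at all?* Our answer has four parts, all under Assumption 1 below.

1. A formula built from the symmetries of the symbol requires the spatial operator to be normal (Theorem 1). Conditions on the symbol alone therefore do not suffice.
2. If the symbol has constant real part, no algebraic relation between frequencies works unless the boundary conditions are conservative (Theorem 2). This excludes the Airy equation with separated boundary conditions.
3. Exactly three families of systems have a Toeplitz plus Hankel kernel (Theorem 3).
4. For Dirichlet advection-diffusion with nonzero velocity, the optimal control has a logarithmic boundary singularity, and again no algebraic relation works (Theorem 4).

To our knowledge, the necessity statements and the singularity are new. The sufficiency statements are routine spectral theory. In particular, the first family in Theorem 3 is a continuous version of the observation of Strang and MacNamara [7] that functions of second-difference matrices with symmetric corner entries are Toeplitz plus Hankel. Conditions for a diagonal LQR gain in finite dimensions are given in [8], and regularity of parabolic Riccati operators is studied in [9]. The proof of Theorem 2 combines the idea of displacement rank [10] with a divisibility argument familiar from differential algebra [11].

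Section II states the problem, and Section III works out the transport equation. Sections IV–VII prove the four theorems, and Section VIII lists what remains open. Standard facts are collected in the Appendix.

Our notation is as follows. We write $D=-i\partial_x$. The spaces $\mathcal L^2$ and $H^m$ are the complex Lebesgue and Sobolev spaces on $(0,L)$, and $\mathcal T=C_c^\infty(0,L)$. Derivatives are taken in the sense of distributions. For a polynomial $q$, the polynomial with conjugate coefficients is $\bar q$. The unified transform is $\hat f(\lambda)=\int_0^Le^{-i\lambda x}f(x)\,dx$ for $\lambda\in\mathbb C$. Finally, $p(r)=\sqrt{r^2+1}-r$ for $r\in\mathbb R$.

## II. Problem formulation

Let $w=a+ib$ be a polynomial of degree $n\ge1$, where $a$ and $b$ have real coefficients. In [6], they are called $w_{\rm Re}$ and $w_{\rm Im}$. The dynamics and the objective are
$$\phi_t+w(D)\phi=u\quad(0<x<L),\qquad J=\int_0^\infty\big(\|\phi\|^2+\|u\|^2\big)\,dt. \tag{1}$$
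We impose $n$ independent homogeneous linear conditions on the $2n$ values $\partial_x^j\phi(0)$, $\partial_x^j\phi(L)$, $0\le j<n$. They are *separated* if each involves only one endpoint. Let $A$ be $w(D)$ acting on the functions in $H^n$ that satisfy them. The following is assumed throughout.

**Assumption 1.** We have $a(k)\ge0$ for all $k\in\mathbb R$, and $-A$ generates a strongly continuous semigroup on $\mathcal L^2$.

By Lemma 3, the optimal control is $u=-P\phi$, where $P$ is bounded, nonnegative and injective. It maps $\operatorname{dom}A$ into $\operatorname{dom}A^*$, and
$$A^*Pf+PAf+P^2f=f,\qquad f\in\operatorname{dom}A. \tag{2}$$
We write $Y=A+P$ for the closed-loop operator.

**Remark 1.** A formula for general boundary data must hold for zero data. Our negative results therefore also apply to inhomogeneous boundary conditions.

The feedback formulas in question have the form
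$$(Pf)(x)=\int e^{i\kappa x}\hat f(\lambda)\,d\mu(\kappa,\lambda), \tag{3}$$
with $\mu$ concentrated on an algebraic curve $Q(\kappa,\lambda)=0$. This covers finite sums of integrals $\int m_l(\kappa)e^{i\kappa x}\hat f(\lambda_l(\kappa))\,d\kappa$ with algebraic functions $\lambda_l$, arbitrary multipliers $m_l$ and arbitrary contours. We work with a consequence of (3) that does not depend on how the integral converges.

**Definition 1.** For a polynomial $Q=\sum Q_{jl}\kappa^j\lambda^l$ and a linear map $T$ from $\mathcal T$ to distributions, put
$$Q\cdot T=\sum Q_{jl}D^jTD^l .$$
We say that $T$ is *carried by* $Q$ if $Q\cdot T=0$ on $\mathcal T$.

If $Q(\kappa,\lambda)=0$, the map $f\mapsto e^{i\kappa x}\hat f(\lambda)$ is carried by $Q$. The property survives linear combinations and distributional limits. Hence (3) implies that $P$ is carried by $Q$, even when (3) is an improper integral, a principal value or a residue series.

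**Example 1.** In terms of its distribution kernel $K$, the feedback is carried by $Q$ when $Q(D_x,-D_\xi)K=0$ on $(0,L)^2$. By d'Alembert's formula, $K$ is Toeplitz plus Hankel exactly when $P$ is carried by $\kappa^2-\lambda^2$. Here $K_1$ and $K_2$ may be distributions.

**Example 2.** The procedure of [6, Section V] uses frequencies with $w(\lambda_l(\kappa))=w(\kappa)$. For zero boundary data, the resulting map from initial state to initial control is carried by $w(\kappa)-w(\lambda)$.

**Remark 2.** The semigroup $e^{-tA}$ is always carried by $w(\kappa)-w(\lambda)$. A bounded solution of the Lyapunov equation $A^*X+XA=I$ is always carried by $(\kappa-\lambda)(\bar w(\kappa)+w(\lambda))$. The obstructions in Theorems 2 and 4 are thus caused by the quadratic term in (2).

## III. Motivating example: the transport equation

Take $\phi_t+\phi_x=u$, so that $w(\kappa)=i\kappa$. With periodic boundary conditions, (2) is solved by $P=I$, as on the whole line. With the inflow condition $\phi(0,t)=0$, it is solved by multiplication by $\tau(x)=\tanh(L-x)$, since $-\tau'+\tau^2=1$ and $\tau(L)=0$.

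Suppose this second feedback is carried by $Q\neq0$. Apply $Q\cdot P$ to test functions that equal $e^{i\lambda x}$ on a subinterval. This gives $Q(\lambda+D,\lambda)\tau=0$, which for suitable $\lambda$ is a nontrivial constant-coefficient ODE. Its solutions are entire functions, whereas $\tau$ has poles. So no formula (3) exists.

The underlying reason is that the successive derivatives of $\tau$ are polynomials in $\tau$ of increasing degree. Section V uses the same mechanism without knowing $P$.

## IV. Feedback built from the symmetries of the PDE

We say that a polynomial $q$ *commutes with $P$ in the interior* if $q(D)Pf=Pq(D)f$ for all $f\in\mathcal T$. This statement does not mention the boundary conditions. They are recovered from the dense subspace
$$\mathcal F=\mathcal T+P\mathcal T\subset\operatorname{dom}A^* .$$

**Lemma 1.** *Let $q$ be a real polynomial that commutes with $P$ in the interior.*

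1. *The operators $Y^*$ and $q(D)$ map $\mathcal F$ into itself and commute there. If $q$ is nonconstant, then $\mathcal F\subset C^\infty[0,L]$.*
2. *The operator $q(D)$ is symmetric on $\mathcal F$.*
3. *For a polynomial $m$, a function $h\in\mathcal L^2$ is orthogonal to $m(q(D))\mathcal F$ if and only if $\bar m(q(D))$ annihilates both $h$ and $Ph$.*

*Proof.* For $f,g\in\mathcal T$, equation (2) and the hypothesis give
$$Y^*(f+Pg)=\big(\bar w(D)f+g\big)+P\big(f-w(D)g\big),\qquad q(D)(f+Pg)=q(D)f+Pq(D)g .$$
These identities and Lemma 2 prove parts 1 and 3.

On $\mathcal T$ we have $P^2=I-\bar w(D)P-Pw(D)$, so $q$ also commutes with $P^2$ in the interior. Therefore
$$\langle q(D)Pf,Pg\rangle=\langle P^2q(D)f,g\rangle=\langle P^2f,q(D)g\rangle=\langle Pf,q(D)Pg\rangle .$$
When one argument lies in $\mathcal T$, symmetry is integration by parts. This proves part 2. ∎

**Theorem 1.** *Under Assumption 1, $P$ is carried by $w(\kappa)-w(\lambda)$ if and only if $A$ is normal. In that case $P=p(\operatorname{Re}A)$.*

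*Proof.* Suppose $A$ is normal. Its spectrum lies in a right half-plane, so $p(\operatorname{Re}A)$ is bounded and nonnegative. This operator commutes with $A$, and it solves (2) because $p(r)^2+2rp(r)=1$. By uniqueness it equals $P$, which is therefore carried by $w(\kappa)-w(\lambda)$.

For the converse, assume that $w$ commutes with $P$ in the interior.

*1) A self-adjoint realization of $a(D)$.* Taking adjoints shows that $\bar w$, and hence $a$ and $b$, commute with $P$ in the interior. Equation (2) becomes
$$P\big(2a(D)f+Pf\big)=f,\qquad f\in\mathcal T.$$
Thus the self-adjoint operator $A_0=\frac12(P^{-1}-P)$, with domain $\operatorname{ran}P$, extends $a(D)|_{\mathcal T}$. Being self-adjoint, it acts as $a(D)$ on its whole domain.

If $a$ is constant, then $A_0=aI$ and $P=p(a)I$. Hence $\operatorname{dom}A\subset\operatorname{dom}A^*$. Both domains have codimension $n$ in $H^n$, so they coincide. Then $A^*=2a-A$, and $A$ is normal.

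From now on, $a$ is nonconstant. Then $A_0$ has compact resolvent, and $\mathcal F\subset\operatorname{dom}A_0^N$ for every $N$.

*2) The space $\mathcal F$ is a core for $A_0^N$.* Let $M$ be the orthogonal complement of $(A_0+i)^N\mathcal F$. By Lemma 1, $M$ consists of those $h$ for which $(a(D)-i)^N$ annihilates $h$ and $Ph$. So $M$ is finite-dimensional. It is invariant under $P$, because $P^2h=h-2a(D)Ph$.

If $M\neq0$, it contains an eigenvector $h$ of $P$. Then $a(D)h=A_0h=rh$ with $r$ real, which contradicts $(a(D)-i)^Nh=0$. Hence $M=0$, and Lemma 4 applies.

*3) Normality.* Let $E$ be an eigenspace of $A_0$. By Step 2, its elements are limits of elements of $\mathcal F$ in any prescribed Sobolev norm. Passing to the limit in Lemma 1 shows that $E\subset\operatorname{dom}A^*$, that $b(D)E\subset\operatorname{dom}A_0$, and that $b(D)$ is symmetric on $E$.

Since $a(D)$ and $b(D)$ commute, $b(D)E\subset E$. So $E$ has an orthonormal basis of eigenvectors of $A^*=a(D)-ib(D)$. The resolvent of $A^*$ is therefore diagonal in an orthonormal basis of $\mathcal L^2$, and $A$ is normal. ∎

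**Example 3.** A normal operator has the same domain as its adjoint. By Lemma 2, this fails whenever $n$ is odd and the conditions are separated.

It can also fail for symbols that meet all the requirements in [6, Table I]. Take $w=\kappa^4$ with
$$f''(0)=f(0),\qquad f'''(0)=0,\qquad f(L)=f'(L)=0 .$$
This operator comes from the closed sectorial form $\int f''\bar g''+f(0)\overline{g'(0)}$, so Assumption 1 holds. The adjoint conditions at $0$ are $f''(0)=0$ and $f'''(0)=-f'(0)$. Thus $A$ is not normal, and no formula as in Example 2 is optimal.

**Remark 3.** The frequency-wise optimization in [6] treats the unknown boundary values as exogenous, although they respond to the control. By Theorem 1, the outcome can be optimal only for normal $A$. The Dirichlet reaction-diffusion operator worked out in [6] is normal.

## V. Dispersive equations

One might hope to avoid Theorem 1 by using another curve. For dispersive equations, possibly with uniform damping, this is impossible.

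**Theorem 2.** *Let Assumption 1 hold with $a$ constant. The following are equivalent.*

1. *$P$ is carried by some nonzero polynomial.*
2. *$Q\cdot P$ has finite rank for some nonzero polynomial $Q$.*
3. *The boundary conditions are conservative, meaning that $A-a$ is skew-adjoint.*

*In that case $P=p(a)I$.*

**Remark 4.** By Example 3, condition 3 fails for odd $n$ with separated conditions. This covers the Airy and linear Korteweg–de Vries equations $\phi_t+\phi_{xxx}+v\phi_x=u$, $v\in\mathbb R$, with $\phi(0)=\phi(L)=\phi_x(L)=0$.

*Proof.* Under condition 3, Theorem 1 gives $P=p(a)I$, which is carried by $\kappa-\lambda$. Condition 1 implies condition 2. We now assume condition 2 and write $\equiv$ for equality modulo maps of finite rank.

*1) A chain rule.* Put
$$\ell(\kappa,\lambda)=i\big(b(\lambda)-b(\kappa)\big),\qquad r(X)=1-2aX-X^2 .$$
For $f\in\operatorname{dom}A$, equation (2) reads $i(Pb(D)-b(D)P)f=r(P)f$.

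Since $P$ maps $\operatorname{dom}A$ into $H^n$, the conditions $Pf,\dots,P^{j-1}f\in\operatorname{dom}A$ define a subspace of finite codimension in $\mathcal T$. On this subspace we may telescope the commutator of $P^j$ with $b(D)$. The result is
$$\ell\cdot P^j\equiv jP^{j-1}r(P). \tag{4}$$

*2) An ideal of relations.* Let $\mathcal I$ be the set of polynomials $\sum c_j(\kappa)X^j\in\mathbb C[\kappa,X]$ for which $\sum c_j(D)P^j$ has finite rank. These maps are continuous from $\mathcal L^2$ to distributions, so finite rank on $\mathcal T$ implies finite rank on $\mathcal L^2$.

Composing with $D$ on the left and with $P$ on the right shows that $\mathcal I$ is an ideal. By (4), it is invariant under the derivation $\delta=r(X)\partial_X$.

We claim that $\mathcal I\ne0$. The quotient $\mathbb C(\kappa)[\lambda]/(Q)$ is finite-dimensional over $\mathbb C(\kappa)$. After clearing denominators, we obtain polynomials $G_j(\kappa)$, not all zero, such that $Q$ divides $\sum G_j(\kappa)\ell^j$. Condition 2 and (4) then give
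$$\sum_j G_j(\kappa)\,\delta^jX\in\mathcal I .$$
This element is nonzero, because $\delta^jX$ has degree exactly $j+1$.

*3) The generator.* Let $c$ be the monic generator of the ideal that $\mathcal I$ generates in $\mathbb C(\kappa)[X]$. Then $c$ divides $r\,\partial_Xc$. An irreducible factor of $c$ of multiplicity $m$ divides $\partial_Xc$ exactly $m-1$ times, so it must divide $r$.

Hence $c_0(\kappa)r(X)^N\in\mathcal I$ for some $N\ge1$ and some nonzero polynomial $c_0$. The kernel of $c_0(D)$ is finite-dimensional, so $r(P)^N$ has finite rank. So does $r(P)$, since it is self-adjoint. Now
$$r(X)=-\big(X-p(a)\big)\big(X+1/p(a)\big)$$
and $P\ge0$. Therefore $R=P-p(a)I$ has finite rank.

*4) The boundary conditions.* Since $\mathcal T$ is dense, $\operatorname{ran}R=R\mathcal T\subset\operatorname{dom}A^*$. For $f\in\operatorname{dom}A$, it follows that $p(a)f=Pf-Rf\in\operatorname{dom}A^*$. The two domains have the same codimension in $H^n$, so they coincide and $A^*=2a-A$. ∎

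## VI. Feedback in Toeplitz plus Hankel form

**Theorem 3.** *Under Assumption 1, the kernel of $P$ is Toeplitz plus Hankel if and only if at least one of the following holds.*

- *(i) $w(\kappa)=W(\kappa^2)$ and $A=W(S)$, where $S$ is a self-adjoint realization of $-\partial_x^2$ on $(0,L)$.*
- *(ii) The boundary conditions are $f^{(j)}(L)=e^{i\theta}f^{(j)}(0)$, $0\le j<n$, for some real $\theta$.*
- *(iii) $a$ is constant and $A-a$ is skew-adjoint.*

*Proof.* In all three cases $A$ is normal, and $P=p(\operatorname{Re}A)$. This operator is, respectively, a function of $S$, a function of a self-adjoint realization of $D$, or a constant. It is therefore carried by $\kappa^2-\lambda^2$.

Conversely, suppose that $\kappa^2$ commutes with $P$ in the interior. If $a$ is constant, Theorem 2 gives (iii). We therefore assume that $a$ is nonconstant, so that $a(k)\to+\infty$ as $k\to\pm\infty$. The first three steps show that
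$$(D^2\pm i)^N\mathcal F\ \text{ is dense in }\mathcal L^2\text{ for every }N\ge0. \tag{5}$$

*1) Failure of (5) produces exponentials.* Let $\mathcal F_N$ be the closure of $\mathcal F$ in $H^{2N}$. It contains $H_0^{2N}$, so it has finite codimension. For every polynomial $m$ of degree $N$, the map $m(D^2):\mathcal F_N\to\mathcal L^2$ is Fredholm with the same index $2N-\operatorname{codim}\mathcal F_N$.

By Lemma 1, $\|(D^2\pm i)^Nf\|\ge\|f\|$ on $\mathcal F_N$. So the index is at most zero, and (5) holds for $N$ exactly when it is zero.

Suppose $N\ge1$ is the first integer with negative index. For each $k>0$, some $h\neq0$ is orthogonal to $(D^2-k^2)(D^2+i)^{N-1}\mathcal F$. Put
$$U_k=\operatorname{span}\{e^{ikx},e^{-ikx}\},\qquad U_*=\ker(D^2-i)^{N-1}.$$
By Lemma 1, $h$ and $Ph$ lie in $U_k\oplus U_*$. By minimality of $N$, they do not both lie in $U_*$. Their components in $U_k$ form a nonzero pair $(f,g)$ with
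$$Pf-g\in\mathcal X_0:=U_*+PU_* .$$
The space $\mathcal X_0$ is finite-dimensional and independent of $k$.

*2) Reduction to eigenvectors.* Define
$$\mathbf H(f,g)=\big(w(D)f+g,\ f-\bar w(D)g\big),\qquad Bf=\bar w(D)Pf+Pw(D)f+P^2f-f .$$
The map $B$, from $H^n$ to distributions, vanishes on $\operatorname{dom}A$ and so has finite rank. If $(f_1,g_1)=\mathbf H(f,g)$, then
$$Pf_1-g_1=Bf-\big(\bar w(D)+P\big)(Pf-g).$$
Thus $Pf-g\in\mathcal X_j$ implies $Pf_1-g_1\in\mathcal X_{j+1}$, where
$$\mathcal X_{j+1}=\mathcal L^2\cap\big(\operatorname{ran}B+(\bar w(D)+P)\mathcal X_j\big).$$
Let $\mathcal X=\mathcal X_0+\dots+\mathcal X_3$. This space is again finite-dimensional and independent of $k$.

The map $\mathbf H$ preserves the four-dimensional space $U_k\times U_k$. Hence some polynomial in $\mathbf H$ of degree at most three sends our pair to an eigenvector, which we rename $(f,g)$. If $s$ is its eigenvalue, then $g=(s-w(D))f$. Consequently $f\ne0$ and
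$$\big(P+w(D)-s\big)f\in\mathcal X,\qquad F(D,s)f=0, \tag{6}$$
where
$$F(\lambda,s)=\big(s-w(\lambda)\big)\big(s+\bar w(\lambda)\big)-1=\big(s-ib(\lambda)\big)^2-a(\lambda)^2-1 .$$

*3) Continuation to the unstable branch.* Let $\Pi$ be the orthogonal projection onto $\mathcal X^\perp$, and set
$$v_\pm(\lambda,s)=\Pi\big(P+w(\pm\lambda)-s\big)e^{\pm i\lambda x}.$$
By (6), for each $k>0$ these two vectors are linearly dependent at a point $(k,s)$ or $(-k,s)$ of the curve $F=0$.

This curve is irreducible. Indeed, if $a^2+1=\rho^2$ for a polynomial $\rho$, then $(\rho-a)(\rho+a)=1$, which forces $a$ to be constant. The regular points of the curve therefore form a connected Riemann surface.

In an orthonormal basis, each $2\times2$ minor of $(v_+,v_-)$ is holomorphic on this surface and has uncountably many zeros. So $v_+$ and $v_-$ are dependent on the entire curve.

Now take $\lambda=k=j\pi/L$ and $s=ib(k)-\sqrt{a(k)^2+1}$, and let the integer $j$ tend to infinity. Then $\operatorname{Re}(w(\pm k)-s)\to\infty$. Since $P$ is bounded and $e^{\pm ikx}$ tends weakly to zero,
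$$\frac{v_\pm}{w(\pm k)-s}=e^{\pm ikx}+o(1)\quad\text{in }\mathcal L^2 .$$
The functions $e^{\pm ikx}$ are orthogonal and have norm $\sqrt L$. Hence $v_+$ and $v_-$ are independent for large $j$. This contradiction proves (5).

*4) The domain of $A$.* By (5) and Lemma 4, the closure $S$ of $D^2|_{\mathcal F}$ is self-adjoint, and $\mathcal F$ is a core for every power of $S$.

Let $E$ be an eigenspace of $S$ with eigenvalue $\mu$, and let $f\in E$. Choose $f_j\in\mathcal F$ converging to $f$ in $H^{n+2}$. Then $f\in\operatorname{dom}A^*$, and Lemma 1 gives
$$Y^*f_j\to Y^*f,\qquad SY^*f_j=Y^*D^2f_j\to\mu Y^*f .$$
Thus $Y^*E\subset E$.

The eigenspaces are finite-dimensional, mutually orthogonal and complete. So the resolvent of $Y^*$ is block diagonal, and the same holds for its adjoint. It follows that $E\subset\operatorname{dom}A$, that $YE\subset E$, and that the eigenfunctions of $S$ span a core for $Y$. In other words,
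$$\operatorname{dom}A=\text{the closure in }H^n\text{ of the span of the eigenfunctions of }S. \tag{7}$$
If $w$ is even, (7) says that $\operatorname{dom}A=\operatorname{dom}S^{n/2}$. This is (i).

*5) Symbols that are not even.* On $E$, equation (2) gives
$$Y-Y^*=2ib(D),\qquad Y^*Y=I+a(D)^2+b(D)^2 .$$
Hence $b(D)$ and $a(D)^2$ preserve $E$.

Suppose $\mu=k^2$ with $k>0$, so that $E\subset U_k$. On $U_k$, the operator $a(D)$ is diagonalizable with nonnegative eigenvalues, so it is a polynomial in $a(D)^2$ there. Therefore $w(D)E\subset E$. For large $k$ we have $w(k)\neq w(-k)$, and so $E$ contains $e^{ikx}$ or $e^{-ikx}$.

Choose such exponentials $e^{ik_1x}$ and $e^{ik_2x}$ from two different eigenspaces. Their orthogonality gives $e^{ik_1L}=e^{ik_2L}=:e^{i\theta}$. Their boundary vectors $(f(0),f'(0),f(L),f'(L))$ are independent, so they span the two-dimensional boundary space of $S$.

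Thus $S$ has the conditions $f(L)=e^{i\theta}f(0)$ and $f'(L)=e^{i\theta}f'(0)$. Its eigenfunctions have the same span as the functions $e^{i(\theta+2\pi j)x/L}$, $j\in\mathbb Z$, and (7) gives (ii). ∎

**Corollary 1.** *Let Assumption 1 hold, with $a$ nonconstant and separated boundary conditions. The kernel is Toeplitz plus Hankel if and only if $w$ is even and the conditions at each endpoint are equivalent to*
$$\cos\beta\;f^{(2j)}+\sin\beta\;f^{(2j+1)}=0,\qquad 0\le j<n/2,$$
*with one real $\beta$ for each endpoint.*

*Proof.* Only case (i) is possible. Separated conditions are those preserved under multiplication by a smooth function equal to $1$ near $0$ and to $0$ near $L$. This property passes from $\operatorname{dom}S^{n/2}$ to its closure in $H^2$, which is $\operatorname{dom}S$. The separated self-adjoint conditions for $-\partial_x^2$ are $\cos\beta\,f+\sin\beta\,f'=0$, and the displayed conditions describe $\operatorname{dom}S^{n/2}$. ∎

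**Example 4.** For $w=\kappa^4$, the conditions $f=f''=0$ give a Toeplitz plus Hankel kernel. The clamped conditions $f=f'=0$ and the free conditions $f''=f'''=0$ do not, although both are self-adjoint and symmetric under reflection.

## VII. The advection-diffusion equation

We now consider
$$\phi_t=\phi_{xx}-v\phi_x-c\phi+u,\qquad \phi(0,t)=\phi(L,t)=0, \tag{8}$$
with real $v\ne0$ and $c\ge0$. Here $w(\kappa)=\kappa^2+iv\kappa+c$. The operators $A$ and $A^*$ are accretive and share the domain $\mathcal D=H^2\cap H^1_0$, so Assumption 1 holds.

**Theorem 4.** *Consider (8). For every $f\in\mathcal T$, the function $g=Pf$ satisfies*
$$g(x)+\frac{v^2}{2520\pi}\Big[g'(0)\,x^7\log x-g'(L)\,(L-x)^7\log(L-x)\Big]\in H^8. \tag{9}$$
*The functional $f\mapsto g'(0)$ does not vanish identically on $\mathcal T$. Whenever $g'(0)\ne0$, the optimal control $-g$ belongs to $C^6[0,L]$ but not to $C^7[0,L]$. Moreover, $P$ is not carried by any nonzero polynomial.*

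**Remark 5.** The substitution $\phi=e^{vx/2}\tilde\phi$ removes the advection from (8). This suggests a kernel made of finitely many terms $e^{\alpha x+\beta\xi}K_j(x\pm\xi)$. Such a kernel is carried by a product of linear polynomials, so Theorem 4 excludes it.

*Proof.* Let $k=j\pi/L$ with $j$ a positive integer, and let $\epsilon=(-1)^je^{vL/2}$. The symbol $\sigma_j$ denotes a square-summable sequence that may change from line to line.

*1) The feedback on the open-loop modes.* Put
$$\mu=v/2+ik,\qquad \varphi=\operatorname{Im}e^{\mu x}=e^{vx/2}\sin kx .$$
Then $A\varphi=s\varphi$ with $s=k^2+v^2/4+c$. Equation (2) gives
$$P\varphi=(A^*+s)^{-1}\varphi-R,\qquad R=(A^*+s)^{-1}P^2\varphi .$$

We have $(\bar w(D)+s)e^{\mu x}=2(s-v\mu)e^{\mu x}$. Write $1/(2(s-v\mu))=\alpha+i\beta$ with $\alpha,\beta$ real. Solving the boundary value problem for the first term, we find
$$P\varphi=\alpha\varphi+\beta\eta-R,\qquad \alpha=\frac1{2k^2}+O(k^{-4}),\qquad \beta=\frac{v}{2k^3}+O(k^{-5}). \tag{10}$$
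Here $\eta$ is $e^{vx/2}\cos kx$ minus the solution of $(\bar w(D)+s)y=0$ with the same endpoint values. The characteristic roots of this ODE are $\nu_\pm=\pm k+O(1)$. Up to an exponentially small error in $C^1$,
$$\eta=e^{vx/2}\cos kx-e^{\nu_-x}-\epsilon\,e^{-\nu_+(L-x)} .$$

Accretivity gives $\|(A^*+s)^{-1}\|\le1/s$. So $\|P\varphi\|=O(k^{-2})$, and hence $\|R\|=O(k^{-4})$. Applying $P$ to (10) now gives $\|P^2\varphi\|=O(k^{-3})$. Since $A^*R=P^2\varphi-sR$, we conclude that
$$\|R\|=O(k^{-5}),\qquad \|R\|_{H^2}=O(k^{-3}). \tag{11}$$

*2) The first logarithm.* For $h\in H^2$, integration by parts yields
$$\langle h,\varphi\rangle=\frac{h(0)-\epsilon h(L)}{k}+\frac{\sigma_j}{k^2},\qquad \langle h,\eta\rangle=-\frac{h(0)+\epsilon h(L)}{k}+O(k^{-2}). \tag{12}$$
By (10)–(12),
$$\int_0^Le^{vx/2}(Ph)\sin kx\,dx=\langle h,P\varphi\rangle=\frac{h(0)-\epsilon h(L)}{2k^3}-\frac{v\big(h(0)+\epsilon h(L)\big)}{2k^4}+\frac{\sigma_j}{k^4}. \tag{13}$$

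Call a sequence *regular* if it is a linear combination of $k^{-1}$, $(-1)^jk^{-1}$, $k^{-3}$ and $(-1)^jk^{-3}$, plus $\sigma_jk^{-4}$. A function with regular sine coefficients lies in $H^4$, as one sees by subtracting a cubic polynomial.

Three integrations by parts show that, modulo regular sequences,
$$\int_0^Lx^3\log x\,\sin kx\,dx\equiv-\frac6{k^3}\int_0^L\log x\,\cos kx\,dx=\frac6{k^4}\int_0^{L}\frac{\sin kx}{x}\,dx\equiv\frac{3\pi}{k^4}.$$
By reflection, the corresponding value for $(L-x)^3\log(L-x)$ is $-(-1)^j3\pi k^{-4}$.

We compare these values with (13) and divide by $e^{vx/2}$, using $x^4\log x\in H^4$. For every $h\in H^2$, this gives
$$Ph+\frac{v}{6\pi}\Big[h(0)\,x^3\log x-h(L)\,(L-x)^3\log(L-x)\Big]\in H^4. \tag{14}$$
In particular, $Ph\in H^3$.

*3) The singularity of the control.* Let $f\in\mathcal T$, $g=Pf$ and $g_1=PAf$. Since $P\mathcal D\subset\mathcal D$, equation (2) gives
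$$A^*g=f-g_1-Pg\in\mathcal D .$$
So $g\in H^4$. The function
$$h=Ag+Pg=A^*g+2vg'+Pg$$
therefore lies in $H^2$ and equals $2vg'$ at both endpoints.

Applying (2) to $g$ gives $A^*Pg=g-Ph$. Hence
$$\bar w(D)^2g=A^*f-A^*g_1-g+Ph. \tag{15}$$
Since $Af\in\mathcal T$, every regularity statement proved for $g$ also holds for $g_1$. The right side of (15) is thus in $H^2$. So $g\in H^6$, and likewise $g_1\in H^6$.

Returning to (15), we see that $\bar w(D)^2g-Ph\in H^4$. By (14),
$$\bar w(D)^2g+\frac{v^2}{3\pi}\Big[g'(0)\,x^3\log x-g'(L)\,(L-x)^3\log(L-x)\Big]\in H^4 .$$
Now $\bar w(D)^2(x^7\log x)-840\,x^3\log x\in H^4$, and the same holds with $L-x$ in place of $x$. Lemma 2 then gives (9).

*4) The coefficient of the singularity.* For $h\in\mathcal L^2$, equations (10) and (11) give $\langle Ph,\varphi\rangle=\sigma_jk^{-2}$. Hence $P$ maps $\mathcal L^2$ into $\mathcal D$, and it does so boundedly by the closed graph theorem. So there is $\gamma\in\mathcal L^2$ with
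$$(Ph)'(0)=\langle h,\gamma\rangle\quad\text{for all }h\in\mathcal L^2.$$

Since $\eta'(0)=k+O(1)$, equations (10) and (11) also give
$$\langle\varphi,\gamma\rangle=\frac1{2k}+\frac{v}{2k^2}+O(k^{-3}).$$
Along even $j$, the term in $k^{-2}$ is incompatible with the first formula in (12). Therefore $\gamma\notin H^2$.

In particular $\gamma\neq0$, so $g'(0)$ does not vanish identically on $\mathcal T$. The statement about $C^6$ and $C^7$ follows from (9) and the inclusion $H^8\subset C^7[0,L]$.

*5) Exclusion of every curve.* Suppose $P$ is carried by $Q=\sum_{l=0}^d\kappa^lq_l(\lambda)$, with $q_d\ne0$. Then
$$D^dPq_d(D)f=-\sum_{l<d}D^lPq_l(D)f,\qquad f\in\mathcal T .$$
We claim that $Pq_d(D)^m\mathcal T\subset H^m$ for all $m\ge0$. This is clear for $m=0$. For the induction step, replace $f$ by $q_d(D)^mf$ and integrate $d$ times. Every term on the right gains at least one derivative.

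Take $m=8$. Since $x^7\log x\notin H^8$, formula (9) forces $\langle q_d(D)^8f,\gamma\rangle=0$ for all $f\in\mathcal T$. Thus $\bar q_d(D)^8\gamma=0$, and $\gamma$ is smooth on $[0,L]$. This contradicts Step 4. ∎

## VIII. Conclusions

Under Assumption 1, we classified the systems whose optimal kernel is Toeplitz plus Hankel. We also showed that the symmetries of the symbol can describe the feedback only for normal operators. For nonconservative dispersive equations and for Dirichlet advection-diffusion, no choice of contours, multipliers or algebraic frequency maps gives a formula of the form (3). These results leave room for multiple integrals and for series over infinitely many curves.

Theorems 1, 2 and 4 suggest that $P$ is carried by some nonzero polynomial only when $A$ is normal. We have not proved this in general. The first remaining cases include advection-diffusion with Robin conditions and the linear Korteweg–de Vries–Burgers equation. Finite horizons and other cost weights also remain to be studied.

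## References

[1] B. Bamieh, F. Paganini, and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Automat. Control*, vol. 47, pp. 1091–1107, 2002.

[2] C. Langbort and R. D'Andrea, "Distributed control of spatially reversible interconnected systems with boundary conditions," *SIAM J. Control Optim.*, vol. 44, pp. 1–28, 2005.

[3] J. P. Epperlein and B. Bamieh, "Spatially invariant embeddings of systems with boundaries," in *Proc. American Control Conference*, 2016, pp. 6133–6139.

[4] A. S. Fokas, *A Unified Approach to Boundary Value Problems*. SIAM, 2008.

[5] A. S. Fokas and B. Pelloni, "A transform method for evolution PDEs on a finite interval," arXiv:math/0412027.

[6] Z. Li, A. S. Fokas, and K. Savla, "A complex spatial frequency approach to optimal control of finite-extent linear evolution systems," arXiv:2408.07632.

[7] G. Strang and S. MacNamara, "Functions of difference matrices are Toeplitz plus Hankel," *SIAM Review*, vol. 56, pp. 525–546, 2014.

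[8] A. McCurdy, I. Collins, and E. Jensen, "Conditions for complete decentralization of the linear quadratic regulator," arXiv:2604.03490.

[9] J. A. Burns and B. B. King, "A note on the regularity of solutions of infinite dimensional Riccati equations," ICASE Report 94-20, 1994.

[10] T. Kailath, S.-Y. Kung, and M. Morf, "Displacement ranks of matrices and linear equations," *J. Math. Anal. Appl.*, vol. 68, pp. 395–407, 1979.

[11] M. Rosenlicht, "Integration in finite terms," *Amer. Math. Monthly*, vol. 79, pp. 963–972, 1972.

[12] N. Dunford and J. T. Schwartz, *Linear Operators, Part II*. Interscience, 1963.

[13] R. F. Curtain and H. Zwart, *An Introduction to Infinite-Dimensional Linear Systems Theory*. Springer, 1995.

[14] M. Reed and B. Simon, *Methods of Modern Mathematical Physics I*. Academic Press, 1980.

## Appendix

The proofs rely on three standard results.

**Lemma 2** (see [12, Chapter XIII]). *Let $q$ be a polynomial of degree $m\ge1$.*

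1. *The map $q(D):H^m\to\mathcal L^2$ is onto, and its graph norm is equivalent to the $H^m$ norm. The distributional solutions of $q(D)f=0$ form an $m$-dimensional space of exponential polynomials. If $q(D)f\in H^j$ with $j\ge0$, then $f\in H^{j+m}$.*
2. *The adjoint of a realization of $q(D)$ with $r$ independent boundary conditions is a realization of $\bar q(D)$ with $2m-r$ independent conditions. If the conditions are separated, with $N$ at one endpoint, the adjoint conditions are separated, with $m-N$ at that endpoint.*

**Lemma 3** ([13, Section 6.2], with identity input and output operators). *Let $-A$ generate a strongly continuous semigroup. There is a unique bounded nonnegative operator $P$ such that*
$$\langle Af,Pg\rangle+\langle Pf,Ag\rangle+\langle Pf,Pg\rangle=\langle f,g\rangle,\qquad f,g\in\operatorname{dom}A .$$
*The optimal control for (1) is $u=-P\phi$, and the optimal cost is $\langle P\phi(0),\phi(0)\rangle$.*

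The displayed identity shows that $Pf\in\operatorname{dom}A^*$ and gives (2). A nonzero initial state has positive cost, so $P$ is injective.

**Lemma 4** (see [14, Chapter VIII]). *If $T$ is symmetric on a dense subspace $\mathcal F$ and both spaces $(T\pm i)\mathcal F$ are dense, then the closure of $T$ is self-adjoint. If $S$ is self-adjoint, $\mathcal F\subset\operatorname{dom}S^N$, and $(S+i)^N\mathcal F$ is dense, then $\mathcal F$ is a core for $S^N$.*
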